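# The Limits of Single-Letter Estimation under Generalized Spherical Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

For joint densities of the form $F_n(\sum_i\phi(x_i,y_i))$, Merhav proposed a single-letter approximation of the conditional mean and of the minimum mean square error (MMSE). We determine when such an approximation holds for all profiles $F_n$. We assume a bounded input with an arbitrary reference measure $\mu$, a real output, and a function $\phi$ for which $\phi_{yy}$ and $|\phi_{xy}|$ lie between positive constants. The normalized statistic must lie in a fixed compact range with probability $1-O(1/n)$. The basic example is a bounded i.i.d. signal in spherically symmetric noise.

There are exactly two cases. If some power $\mu^k$ is not carried by a set of Hausdorff dimension zero, then the error of the approximation, summed over all $n$ coordinates, is bounded uniformly in $n$ and $F_n$. Otherwise, there are positive profiles, each a Laplace transform, for which the MMSE is arbitrarily small while the single-letter formula is of order $n$. The second case contains inputs of full information dimension. For finite input alphabets, we derive a corrected asymptotic formula that holds uniformly over profiles and includes the critical window of an all-or-nothing transition. For finite input alphabets and arbitrary $\phi$, we also find the limiting estimator when the statistic is known exactly.

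**Index Terms:** Conditional mean estimation, spherical symmetry, equivalence of ensembles, Hausdorff dimension, phase transitions.

## 1. Introduction

The I–MMSE relation of Guo, Shamai and Verdú [1] has made it possible to study estimation in Gaussian noise by the methods of statistical mechanics [2]. In [3], Merhav went beyond Gaussian noise by differentiating a partition function with respect to external fields. The most general model that he evaluated [3, Sec. 5] is

$$P(\mathbf x,\mathbf y)=F_n\Big(\sum_{i=1}^n\phi(x_i,y_i)\Big).$$

Writing $F_n$ as a Laplace transform turns this density into a possibly signed mixture of the i.i.d. laws proportional to $e^{-t\sum_i\phi(x_i,y_i)}$. A saddle-point argument then suggests that the conditional mean of $X_i$ is about $\zeta(y_i,\hat t)$, the scalar conditional mean at one data-dependent value of $t$. The MMSE should accordingly be an average of scalar MMSEs. No error bound or condition on $F_n$ is given there. Our purpose is to find how far this conclusion can be taken.

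The classical support for it is the equivalence of ensembles, as developed by Csiszár [4] and by Diaconis and Freedman [5]. Total variation results of this kind concern a vanishing fraction of the letters, whereas an estimator sees all the outputs. Relative entropy arguments do cover the whole vector, but their bounds diverge as the profile becomes narrow.

Other work points in the opposite direction, since one precise real number can identify an entire vector. This underlies analog compression (Wu and Verdú [6]), the almost sure injectivity theorem of Barański, Gutman and Śpiewak [7], and regression from one sample (Gamarnik and Zadik [8]). Related sharp thresholds were found by Borgs, Chayes and Pittel [9] for integer partitioning, and in [10], [11] for estimation problems.

We locate the boundary between these two behaviors. Call the input reference measure $\mu$ *thin* if every power $\mu^k$ is carried by a set of Hausdorff dimension zero. The first three results below assume the model of Section 2: a bounded input, the derivative bounds (1) on $\phi$, and a normalized statistic that lies in a fixed compact range with probability $1-O(1/n)$.

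1. If $\mu$ is not thin, a single estimator $\zeta(y_i,\hat t)$ is within $O(1)$ of the optimal *total* squared error for all profiles. The single-letter MMSE formula is also correct to within $O(1)$.
2. If $\mu$ is thin, both approximations fail completely for suitable profiles, however $\hat t$ is chosen.
3. If $\mu$ has finite support, the formula is repaired by an explicit Gaussian factor, uniformly over profiles.
4. For finite input alphabets without the derivative bounds, partial failure is possible. Exact knowledge of the statistic asymptotically amounts to knowledge of each summand modulo an explicit countable group.

We are not aware of an earlier criterion of this kind, or of an MMSE formula uniform over these profiles. Several of our tools are borrowed. Section 3.2 uses Kaufman's proof of Marstrand's projection theorem [12], in its transversality form [13]. The covering argument of Section 3.3 follows the idea of [7]. Section 3.4 uses a truncated second moment, in the spirit of [10], and a threshold decoder of the kind used in dispersion analysis [14].

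Section 2 sets up the model. Section 3 derives the first three results, and Section 4 gives examples. Section 5 treats arbitrary statistics, and Section 6 concludes.

## 2. Notation Conventions and Model

Capital letters denote random variables and boldface letters denote vectors. A pair $(X_i,Y_i)$ is called a letter. Logarithms are natural.

Let $\mu$ be a probability measure on $[-1,1]$ that is not a point mass. Let $\phi\ge0$ be a $C^2$ function on $[-1,1]\times\mathbb R$ such that, for some $\kappa>0$,

$$\kappa\le\phi_{yy}\le1/\kappa,\qquad \kappa\le|\phi_{xy}|\le1/\kappa. \tag{1}$$

Write $\Phi_{\mathbf y}(\mathbf x)=\sum_i\phi(x_i,y_i)$ and $S=\Phi_{\mathbf Y}(\mathbf X)$. A *profile* is a measurable function $F\ge0$ for which

$$P_F(d\mathbf x,d\mathbf y)=F(\Phi_{\mathbf y}(\mathbf x))\,\mu^n(d\mathbf x)\,d\mathbf y$$

is a probability measure. Its total MMSE is

$$\mathrm{mmse}_F=\mathbb E_F\|\mathbf X-\mathbb E_F[\mathbf X|\mathbf Y]\|^2.$$

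For $\phi=(y-x)^2/2$, the input is i.i.d. with law $\mu$, and $\mathbf Y-\mathbf X$ is independent noise with an arbitrary spherically symmetric density.

For $t>0$, let $Q_t$ be the law of one letter proportional to $e^{-t\phi}\mu(dx)\,dy$. Put

$$u(t)=\mathbb E_t\phi,\qquad v(t)=\mathrm{Var}_t\,\phi,$$

$$\zeta(y,t)=\mathbb E_t[X|Y=y],\qquad m(t)=\mathbb E_t(X-\zeta(Y,t))^2>0.$$

The function $\zeta$ acts on vectors coordinatewise.

Fix a nondegenerate compact interval $J\subset(0,\infty)$. Let $T$ be the point of $J$ at which $u$ is nearest to $S/n$, and set

$$\eta_F=P_F\{S/n\notin u(J)\}.$$

The *single-letter formula* is the prediction $\mathrm{mmse}_F\approx n\,\mathbb E_F\,m(T)$.

Positive constants $c,C$ depend only on $\phi,\mu,J$ unless stated otherwise. All $o(1)$ terms are uniform in $t\in J$ and in the profile. By (1),

$$cy^2-C\le\phi(x,y)\le C(1+y^2).$$

Thus all moments under $Q_t$ are bounded on $J$, the functions $u,v,m$ are smooth, and $u'=-v\le-c$ on $J$.

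Our estimate of $t$ differs from that of [3] in that it does not use $F$. Choose $y_0$ so that $\phi(x,y)>\max_Ju$ whenever $|y|>y_0$, and let $\beta(t)=Q_t\{|Y|>y_0\}$. On $J$,

$$\beta'(t)=-\mathbb E_t[(\phi-u(t))1\{|Y|>y_0\}]\le-c.$$

Let $\hat t$ be the point of $J$ at which $\beta$ is nearest to the fraction of outputs with $|Y_i|>y_0$. Define

$$\hat{\mathbf X}=\zeta(\mathbf Y,\hat t).$$

Finally, the lower local dimension of $\mu^k$ at $\mathbf x$ is

$$d_k(\mathbf x)=\liminf_{r\downarrow0}\sum_{i=1}^k\frac{\ln\mu([x_i-r,x_i+r])}{\ln r}.$$

Its essential supremum equals the least Hausdorff dimension of a Borel set of full $\mu^k$-measure [15, Sec. 10.1]. Hence $\mu$ is thin if and only if $d_k=0$ almost everywhere for every $k$.

## 3. The MMSE under Generalized Spherical Symmetry

The first subsection collects estimates that hold for every $\mu$. Each of the other three derives one result and ends with its statement. We take $n$ sufficiently large throughout.

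### 3.1 Basic Estimates

**The density of the statistic.** Let $\chi_t$ be the characteristic function of $\phi-u(t)$ under $Q_t$. Van der Corput's lemma [16, Ch. VIII, §1.2] states that if $f''\ge\kappa$, then

$$\Big|\int e^{i\omega f}\psi\,dy\Big|\le C|\kappa\omega|^{-1/2}(\|\psi\|_\infty+\|\psi'\|_1).$$

The density of $Y$ given $X=x$ is unimodal and uniformly bounded, so $|\chi_t(\omega)|\le C|\omega|^{-1/2}$. Near zero, $|\chi_t(\omega)|\le1-c\omega^2$. Also, $\chi_t(\omega)$ is jointly continuous, and its modulus is below one for $\omega\ne0$ because $\phi$ has a density. Together, these facts give

$$|\chi_t(\omega)|\le(1+c\omega^2)^{-1/4},\qquad t\in J,\ \omega\in\mathbb R.$$

Let $q_n$ be the density of $S$ under $Q_t^n$, and abbreviate $u=u(t)$, $v=v(t)$. Fourier inversion gives, uniformly in $w$,

$$\sup_s q_n(s)\le C/\sqrt n\qquad(n\ge3), \tag{2}$$

$$\sqrt{2\pi nv}\;q_n(nu+w)=e^{-w^2/(2nv)}+o(1), \tag{3}$$

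$$|q_n(nu+w)-q_n(nu)|\le C(1+w^2)n^{-3/2}. \tag{4}$$

Here (3) follows by rescaling $\omega$ and using dominated convergence. For (4), first note that $|q_n''|\le\int\omega^2|\chi_t|^n\,d\omega\le Cn^{-3/2}$. Next,

$$|\mathrm{Im}\,\chi_t^n|\le n|\chi_t|^{n-1}|\mathrm{Im}\,\chi_t|\le Cn|\omega|^3|\chi_t|^{n-1},$$

which gives $|q_n'(nu)|\le Cn^{-3/2}$. Taylor's theorem now yields (4).

**Shells.** A *$t$-shell* is a probability law $P=g(S)Q_t^n$ in which $g$ vanishes outside $[nu-1,nu+1]$. No regularity of $g$ is assumed. By (3),

$$\|g\|_1=\int g(s)\,ds=\sqrt{2\pi nv}\,(1+o(1)). \tag{5}$$

Partition $nu(J)$ into at most $Cn$ intervals of length at most one, called *cells*. For each cell $I$, choose $t_I\in J$ with $nu(t_I)\in I$. Conditioned on $S\in I$, every $P_F$ is a $t_I$-shell, and $|T-t_I|\le C/n$.

For an index set $A$, let $S_A=\sum_{i\in A}\phi(X_i,Y_i)$. Under a $t$-shell, the letters in $A$ have the following density with respect to $Q_t^{|A|}$:

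$$\int g(s)\,q_{n-|A|}(s-S_A)\,ds\le C\sqrt{\frac n{n-|A|}}\qquad(|A|\le n-3). \tag{6}$$

In particular, the law of either half of the letters is bounded by a constant times the i.i.d. law.

Let $|f(x,y)|\le C(1+y^4)$. Applying the i.i.d. fourth-moment bound to each half gives

$$\mathbb E_P\Big(\sum_i[f(X_i,Y_i)-\mathbb E_tf]\Big)^4\le Cn^2. \tag{7}$$

When $|A|=1$, (4) and (5) show that the density in (6) differs from a constant by at most $C(1+\phi^2)/n$. Therefore

$$|\mathbb E_Pf(X_1,Y_1)-\mathbb E_tf|\le C/n. \tag{8}$$

By (7), $\mathbb E_P(\hat t-t)^4\le C/n^2$. Moreover, $|\partial_t\zeta|=|\mathrm{Cov}_t(X,\phi|Y=y)|\le C(1+y^2)$. The Cauchy–Schwarz inequality and (7) give

$$\mathbb E_P\|\hat{\mathbf X}-\zeta(\mathbf Y,t)\|^2\le C\,\mathbb E_P\Big[(\hat t-t)^2\sum_i(1+Y_i^4)\Big]\le C. \tag{9}$$

**Transversality.** Let $\mathbf x\ne\mathbf x'$ have length $k$, and let $j$ maximize $|x_j-x_j'|$. By (1), the derivative of $\Phi_{\mathbf y}(\mathbf x)-\Phi_{\mathbf y}(\mathbf x')$ in $y_j$ has constant sign and magnitude at least $\kappa\|\mathbf x-\mathbf x'\|_\infty$. Hence

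$$\mathrm{Leb}\{\mathbf y\in[-a,a]^k:|\Phi_{\mathbf y}(\mathbf x)-\Phi_{\mathbf y}(\mathbf x')|\le r\}\le\frac{2r(2a)^{k-1}}{\kappa\|\mathbf x-\mathbf x'\|_\infty}. \tag{10}$$

### 3.2 Inputs That Are Not Thin

Suppose that $\mu$ is not thin. We show that some blocks of letters contribute a continuous random amount to $S$ even after their outputs are known. Such blocks smooth out every profile.

**Step 1: One block.** Local dimensions are superadditive:

$$d_{k+l}(\mathbf x,\mathbf x')\ge d_k(\mathbf x)+d_l(\mathbf x').$$

Concatenating independent blocks, we find $k$ such that $d_k>2$ with positive probability. There is then a set $E$ of positive measure such that the cube of radius $r$ about any point of $E$ has $\mu^k$-measure at most $Cr^2$. The restriction $\nu$ of $\mu^k$ to $E$ satisfies

$$\iint\|\mathbf x-\mathbf x'\|_\infty^{-1}\,\nu(d\mathbf x)\nu(d\mathbf x')<\infty.$$

Let $\nu_{\mathbf y}$ be the image of $\nu$ under $\Phi_{\mathbf y}$, and let $U_r$ be the uniform density on $[0,r]$. We have

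$$\|\nu_{\mathbf y}*U_r\|_2^2\le r^{-1}(\nu_{\mathbf y}\times\nu_{\mathbf y})\{|s-s'|\le r\}.$$

By (10), the integral of the right side over $\mathbf y\in[-1,1]^k$ is bounded uniformly in $r$. Fatou's lemma and weak compactness in $L^2$ show that $\nu_{\mathbf y}$ has a density $f_{\mathbf y}$ for almost every such $\mathbf y$. We take a jointly measurable version and discard the exceptional $\mathbf y$.

For large $M$, the set of $(\mathbf x,\mathbf y)\in E\times[-1,1]^k$ with $f_{\mathbf y}(\Phi_{\mathbf y}(\mathbf x))\le M$ has positive measure. Keep only those $\mathbf y$ whose section has $\mu^k$-measure at least a sufficiently small constant. Call the resulting set $B$.

For $\mathbf y\in[-1,1]^k$, the density of $Q_t^k(d\mathbf x|\mathbf y)$ with respect to $\mu^k$ lies between positive constants. Consequently, for every $t\in J$:

- $Q_t^k(B)\ge p$, for a constant $p>0$.
- Given the outputs of a block, and given that the block lies in $B$, its contribution to $S$ has a density bounded by $C$.

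**Step 2: One shell.** Let $Q=Q_t^n$, let $P=g(S)Q$ be a $t$-shell, and let $A$ be one half of the indices. In the other half, set aside three letters and form $N\ge cn$ disjoint blocks of length $k$ from the rest.

Let $\Omega$ consist of $\mathbf Y$ and the list of blocks that lie in $B$. Let $\mathcal E$ be the event that there are at least $pN/2$ such blocks. Hoeffding's inequality and (6) give

$$P(\mathcal E^c)\le C\sqrt n\,e^{-cn}.$$

Under $Q$, the blocks and the remaining letters are conditionally independent given $\Omega$. A sum of $l$ independent variables with densities bounded by $C$ has density at most $C\sqrt{2/l}$ [17]. Together with (5), this gives

$$\ell:=\mathbb E_Q[g(S)|\mathbf X_A,\Omega]\le C\|g\|_1/\sqrt n\le C\qquad\text{on }\mathcal E.$$

Put $L=\mathbb E_Q[\ell|\Omega]$, the likelihood ratio of $\Omega$. Under $Q$, given $\Omega$, the variables $X_i-\zeta(Y_i,t)$ for $i\in A$ are orthogonal and have variance at most one. Bayes' rule and Bessel's inequality give, on $\mathcal E\cap\{L>0\}$,

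$$\begin{aligned}
\|\mathbb E_P[\mathbf X_A|\Omega]-\zeta(\mathbf Y_A,t)\|^2
&=\frac1{L^2}\sum_{i\in A}\big(\mathbb E_Q[\ell\,(X_i-\zeta(Y_i,t))|\Omega]\big)^2\\
&\le\frac{\mathbb E_Q[\ell^2|\Omega]}{L^2}\le\frac CL.
\end{aligned}$$

Now $\mathbb E_P[1/L]\le1$, and $\mathcal E^c$ contributes at most $4nP(\mathcal E^c)\le C$ to the expectation of the left side. Apply Jensen's inequality to replace $\Omega$ by $\mathbf Y$, and add the two halves:

$$\mathbb E_P\|\mathbb E_P[\mathbf X|\mathbf Y]-\zeta(\mathbf Y,t)\|^2\le C. \tag{11}$$

By (8), the total error of $\zeta(\mathbf Y,t)$ under $P$ is $nm(t)+O(1)$. By (11) and orthogonality, so is the MMSE of $P$.

**Step 3: An arbitrary profile.** Let $\mathcal I$ be the cell containing $S$, with one additional value when $S\notin nu(J)$. Step 2 and (9) give

$$\mathbb E_F\|\mathbb E_F[\mathbf X|\mathbf Y,\mathcal I]-\hat{\mathbf X}\|^2\le C+4n\eta_F,$$

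$$|\mathrm{mmse}(\mathbf X|\mathbf Y,\mathcal I)-n\mathbb E_Fm(T)|\le C(1+n\eta_F).$$

Finally,

$$\mathrm{mmse}(\mathbf X|\mathbf Y,\mathcal I)\le\mathrm{mmse}_F\le\mathbb E_F\|\mathbf X-\hat{\mathbf X}\|^2.$$

The two outer terms differ by the left side of the first display in this step. Small values of $n$ are covered by enlarging $C$. We have proved the following.

**Proposition 1.** *In the model of Section 2, suppose that $\mu$ is not thin. There is a constant $C=C(\phi,\mu,J)$ such that, for every $n$ and every profile $F$,*

$$\mathbb E_F\|\mathbf X-\hat{\mathbf X}\|^2-\mathrm{mmse}_F\le C(1+n\eta_F),$$

$$|\mathrm{mmse}_F-n\,\mathbb E_F\,m(T)|\le C(1+n\eta_F).$$

For an estimator that does not know $F$, the constant excess error cannot be replaced by $o(1)$. To see this, take $t$ in the interior of $J$ and $t'=t+\theta/\sqrt n$. For small $\theta$, the laws $Q_t^n$ and $Q_{t'}^n$ are within total variation $1/2$, and both have exponentially small $\eta_F$. For large $y$, $\phi$ is strictly monotone in $x$, so $\partial_t\zeta(y,t)\ne0$. The two conditional mean vectors are therefore at least a constant distance apart with probability tending to one. Any estimator must then have a constant excess error under one of the two laws.

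### 3.3 Thin Inputs

Now suppose that $\mu$ is thin. Fix $n$, $t\in J$ and $\epsilon>0$.

**Step 1: The outputs and the statistic determine the input.** Choose a $\sigma$-compact set $E\subset[-1,1]^n$ of full $\mu^n$-measure and Hausdorff dimension zero. Fix $\mathbf x\in E$ and $a,\delta>0$.

Cover $\{\mathbf x'\in E:\|\mathbf x'-\mathbf x\|_\infty\ge\delta\}$ by cubes with centers $\mathbf x^j$ in that set and radii $r_j$, where $\sum_jr_j$ is arbitrarily small. For $\mathbf y\in[-a,a]^n$, the maps $\Phi_{\mathbf y}$ have a common Lipschitz constant $\Lambda$ in the maximum norm. If the $j$th cube contains a point $\mathbf x'$ with $\Phi_{\mathbf y}(\mathbf x')=\Phi_{\mathbf y}(\mathbf x)$, then

$$|\Phi_{\mathbf y}(\mathbf x^j)-\Phi_{\mathbf y}(\mathbf x)|\le\Lambda r_j.$$

By (10), the set of $\mathbf y$ for which this occurs for some $j$ has measure at most a fixed multiple of $\sum_jr_j$. Let this sum tend to zero, then let $\delta\downarrow0$ and $a\uparrow\infty$. For almost every $\mathbf y$, no other point of $E$ has the same statistic as $\mathbf x$.

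The exceptional pairs $(\mathbf x,\mathbf y)$ form the projection of a $\sigma$-compact set. They therefore form a Borel set, which is null by Fubini's theorem. On its complement in $E\times\mathbb R^n$, the map $(\mathbf x,\mathbf y)\mapsto(\mathbf y,\Phi_{\mathbf y}(\mathbf x))$ is injective and Borel, and so has a Borel inverse. Thus $\mathbf X$ is $Q_t^n$-almost surely a function of $(\mathbf Y,S)$.

**Step 2: A shell with small MMSE.** Condition $Q_t^n$ on $S$ lying in a dyadic interval inside $nu(J)\cap[nu(t)-1,nu(t)+1]$. By Step 1 and martingale convergence,

$$\mathrm{mmse}(\mathbf X|\mathbf Y,\lfloor2^jS\rfloor)\longrightarrow0\qquad(j\to\infty).$$

Conditioning on a suitable dyadic subinterval therefore produces a $t$-shell $P=g(S)Q_t^n$ with MMSE at most $\epsilon/2$.

**Step 3: No choice of $\hat t$ helps.** We have

$$\partial_y\zeta(y,\tau)=-\tau\,\mathrm{Cov}_\tau(X,\phi_y(X,y)|Y=y).$$

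Since $\phi_y$ is monotone in $x$, every $\zeta(\cdot,\tau)$ is monotone. Monotone functions into $[-1,1]$ have $L^2$ bracketing entropy $O(1/r)$ at radius $r$, uniformly in the underlying law [18, Thm. 2.7.5]. The bracketing maximal inequality [18, Thm. 2.14.2] then gives, for $l$ i.i.d. letters,

$$\mathbb E_t\sup_{\tau>0}\Big|\sum_{i=1}^l(X_i-\zeta(Y_i,\tau))^2-l\,\mathbb E_t(X-\zeta(Y,\tau))^2\Big|\le C\sqrt l.$$

Apply this to each half of the letters and use (6). Since $\mathbb E_t(X-\zeta(Y,\tau))^2\ge m(t)$, we obtain

$$\mathbb E_P\inf_{\tau>0}\|\mathbf X-\zeta(\mathbf Y,\tau)\|^2\ge nm(t)-C\sqrt n.$$

**Step 4: A Laplace representation.** By the Weierstrass theorem, $g(S)$ can be approximated in $L^1(Q_t^n)$ by $\sum_jb_je^{-jS}$, where the polynomial $\sum_jb_jz^j$ is strictly positive on $[0,1]$. Multiplying by $\int\rho(\tau)e^{-\tau S}d\tau$ changes this approximation arbitrarily little if $\rho$ is a smooth probability density supported in a short interval $[0,\delta]$.

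After normalization, the resulting profile is the Laplace transform of a multiple of $\sum_jb_j\rho(\tau-t-j)$. Its law is arbitrarily close to $P$ in total variation. All the losses above are bounded by $4n$, so the conclusions of Steps 2 and 3 persist. This proves the following.

**Proposition 2.** *In the model of Section 2, suppose that $\mu$ is thin. For all sufficiently large $n$, every $t\in J$ and every $\epsilon>0$, there is a strictly positive profile*

$$F(s)=\int_0^\infty f(\tau)e^{-\tau s}\,d\tau,\qquad s\ge0,$$

*with $f$ real, smooth and compactly supported, such that*

$$\eta_F\le\epsilon,\qquad \mathrm{mmse}_F\le\epsilon,\qquad n\,\mathbb E_F\,m(T)\ge nm(t)-C,$$

*and*

$$\mathbb E_F\inf_{\tau>0}\|\mathbf X-\zeta(\mathbf Y,\tau)\|^2\ge nm(t)-C\sqrt n.$$

These profiles have exactly the representation used in [3]. The last inequality applies even if $\hat t$ is chosen with knowledge of $\mathbf X$.

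### 3.4 A Corrected Formula for Finite Alphabets

Let $\mu$ have finite support, and let $p_F$ be the density of $S$ under $P_F$. Define

$$\imath_t(x,y)=-\ln Q_t(x|y),\qquad h(t)=\mathbb E_t\,\imath_t,$$

$$V(t)=\mathrm{Var}_t\,\imath_t-\frac{\mathrm{Cov}_t(\imath_t,\phi)^2}{v(t)}.$$

Thus $h(t)$ is the conditional entropy of the input given the output. Both $h$ and $V$ are smooth in $t$.

Moreover, $V(t)>0$. Otherwise $\imath_t$ would be an affine function of $\phi$. By (1), it grows at most linearly in $|y|$, so it would be constant. But $\imath_t(x,y)-\imath_t(x',y)$ is strictly monotone in $y$ for $x\ne x'$.

If $\Phi_{\mathbf y}(\mathbf x)$ lies in the cell $I$, define the score

$$\Xi(\mathbf x,\mathbf y)=p_F(\Phi_{\mathbf y}(\mathbf x))\prod_iQ_{t_I}(x_i|y_i).$$

Outside the cells, set the score to zero. Write $\Xi=\Xi(\mathbf X,\mathbf Y)$. We show that a large score permits exact recovery, while a small score leaves the single-letter error.

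**Step 1: Two words.** Let $t,t'\in J$. Under $\tilde Q$, draw $(\mathbf X,\mathbf Y)$ from $Q_t^n$, and then draw the $X_i'$ independently from $Q_{t'}(\cdot|Y_i)$. Put $S'=\Phi_{\mathbf Y}(\mathbf X')$ and

$$a_i=\phi_y(X_i,Y_i),\qquad b_i=\phi_y(X_i',Y_i)-a_i.$$

Let $d$ be the minimum distance between alphabet points. By (1), $|b_i|\le2/\kappa$, and $|b_i|\ge\kappa d$ whenever $X_i\ne X_i'$.

Set $K=8/(\kappa^2d)>2$. Let $\mathcal H$ be the event that some $a_i$ lies in $[1,2]$ and some other $a_i$ is at least $K$. By (6), its probability under a shell is $1-o(1)$.

For $j\ne k$, let $\mathcal A_{jk}$ be the event that $X_j\ne X_j'$ and at least one of the following holds:

- $X_k=X_k'$ and $a_k\ge1$;
- $|a_j|\le2$ and $a_k\ge K$.

These events cover $\mathcal H\cap\{\mathbf X\ne\mathbf X'\}$. Indeed, an index with $a_i\in[1,2]$ serves as $k$ in the first case if the words agree there, and as $j$ in the second case otherwise.

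Fix both words and all outputs except $y_j,y_k$. Each case restricts $(y_j,y_k)$ to a rectangle, because $\phi_y$ increases in $y$. On that rectangle, the Jacobian of $(y_j,y_k)\mapsto(S,S')$ has magnitude

$$|a_jb_k-a_kb_j|\ge\min\{\kappa d,\,4/\kappa\}.$$

The same bound holds when each derivative is replaced by its average over an interval. Since $S$ and $S'$ are sums of functions of one variable, the map is injective on the rectangle. The letter densities are bounded, so a change of variables gives, for $g_1,g_2\ge0$,

$$\mathbb E_{\tilde Q}\big[g_1(S)g_2(S')1_{\mathcal A_{jk}}\,\big|\,(X_i,X_i',Y_i)_{i\ne j,k}\big]\le C\|g_1\|_1\|g_2\|_1. \tag{12}$$

**Step 2: The upper bound.** Consider the estimator that outputs a word of score at least $n^5$ if one exists, and outputs $\hat{\mathbf X}$ otherwise.

Condition on the true cell, obtaining a shell $P=g(S)Q_t^n$. For each cell $I'$, apply (12) with $t'=t_{I'}$, $g_1=g$ and $g_2=p_F1_{I'}$. The norms $\|g_2\|_1$ sum to at most one. By Markov's inequality, the probability that an incorrect word reaches the threshold is at most

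$$P(\mathcal H^c)+Cn^{-5}n^2\|g\|_1=o(1).$$

By (7) and (9), $\|\mathbf X-\hat{\mathbf X}\|^2/n-m(t)$ tends to zero in $L^1(P)$. Averaging over the cells gives

$$\frac{\mathrm{mmse}_F}n\le\mathbb E_F[m(T)1\{\Xi\le n^5\}]+C\eta_F+o(1). \tag{13}$$

**Step 3: The lower bound.** Revealing the cell can only reduce the MMSE. Cells of probability below $n^{-2}$ have total probability $O(1/n)$. In every other cell, (3) shows that the shell $P=g(S)Q_t^n$ satisfies $g\le Cn^{5/2}p_F$.

Take $t'=t$ and put $L(\mathbf y)=\mathbb E_{Q_t^n}[g(S)|\mathbf Y=\mathbf y]$. The joint law of $\mathbf Y$ and two independent draws from its posterior under $P$ is

$$\tilde P=\frac{g(S)g(S')}{L(\mathbf Y)}\,\tilde Q.$$

The MMSE of $P$ equals $\frac12\mathbb E_{\tilde P}\|\mathbf X-\mathbf X'\|^2$. Fix $0<\gamma<\min_Jm$, and let

$$\mathcal D=\{\|\mathbf X-\mathbf X'\|^2\le2n(m(t)-\gamma)\}\cap\{\Xi\le n^{-5}\}.$$

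Since $P\{L<1/n\}\le1/n$,

$$\tilde P(\mathcal D)\le o(1)+n\,\mathbb E_{\tilde Q}[g(S)g(S')1_{\mathcal D\cap\mathcal H}].$$

The part of this expectation with $\mathbf X'=\mathbf X$ is at most

$$\mathbb E_P\Big[g(S)\prod_iQ_t(X_i|Y_i)\,1\{\Xi\le n^{-5}\}\Big]\le Cn^{-5/2}.$$

For the remaining part, use the events $\mathcal A_{jk}$. On $\mathcal D$, the sum of $(X_i-X_i')^2$ over $i\ne j,k$ is at most $2n(m(t)-\gamma)$. Under $\tilde Q$, these terms are i.i.d., bounded, and have mean $2m(t)$. Hoeffding's inequality and (12) bound this part by $Cn^2\|g\|_1^2e^{-c\gamma^2n}$.

Thus $\tilde P(\mathcal D)=o(1)$. The MMSE of $P$, divided by $n$, is therefore at least $(m(t)-\gamma)P\{\Xi\le n^{-5}\}-o(1)$. Average over the cells and let $\gamma\downarrow0$:

$$\frac{\mathrm{mmse}_F}n\ge\mathbb E_F[m(T)1\{\Xi\le n^{-5}\}]-C\eta_F-o(1). \tag{14}$$

**Step 4: The two bounds agree.** We claim that, uniformly over $t$-shells,

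$$\frac{\sum_i\imath_t(X_i,Y_i)-nh(t)}{\sqrt{nV(t)}}\Longrightarrow\mathcal N(0,1). \tag{15}$$

By compactness, it suffices to consider a sequence of shells whose parameters converge. Fix a small $\theta>0$, and let $A$ contain all but $\lfloor\theta n\rfloor$ indices. By (3) and (5), the density in (6) is, uniformly,

$$\theta^{-1/2}\exp\Big\{-\frac{(S_A-|A|u)^2}{2\theta nv}\Big\}+o(1).$$

Apply the bivariate central limit theorem with this bounded weight. It shows that $n^{-1/2}\sum_{i\in A}(\imath_t(X_i,Y_i)-h(t))$ is asymptotically centered Gaussian, with variance

$$(1-\theta)\mathrm{Var}_t\,\imath_t-(1-\theta)^2\,\mathrm{Cov}_t(\imath_t,\phi)^2/v.$$

By (6), the normalized sum over $A^c$ has second moment at most $C\theta$. Letting $\theta\downarrow0$ proves (15).

Now condition $P_F$ on both the cell $I$ and the integer $\lfloor\ln p_F(S)\rfloor$. The result is again a $t_I$-shell, on which

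$$\ln\Xi=\ln p_F(S)-\sum_i\imath_{t_I}(X_i,Y_i).$$

Hence (15) evaluates the probabilities in (13) and (14). The thresholds $\pm5\ln n$, the rounding, and the replacement of $t_I$ by $T$ are negligible on the scale $\sqrt n$. We arrive at the following formula.

**Proposition 3.** *In the model of Section 2, suppose that $\mu$ has finite support. Let $G$ be the standard normal distribution function. There is a sequence $\epsilon_n\to0$ such that, for every profile $F$,*

$$\left|\frac{\mathrm{mmse}_F}n-\mathbb E_F\left[m(T)\,G\!\left(\frac{nh(T)-\ln p_F(S)}{\sqrt{nV(T)}}\right)\right]\right|\le\epsilon_n+C\eta_F.$$

The expectation is a one-dimensional integral over $S$. It is the single-letter formula with one additional factor, which compares the resolution $\ln p_F(S)$ of the statistic with the equivocation $nh(T)$.

## 4. Examples

We give two examples, both with $\phi=(y-x)^2/2$. In this case, $Q_t$ describes Gaussian noise of variance $1/t$, and $u(t)=1/(2t)$.

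### 4.1 Example 1 – Binary Signaling in Shell Noise

Let $\mu$ be uniform on $\{-1,1\}$, so that $\zeta(y,t)=\tanh(ty)$. Fix $t$ in the interior of $J$. Let the noise be uniform on

$$\big\{\mathbf z:\big|\|\mathbf z\|^2-n/t\big|\le\delta_n\big\},\qquad 0<\delta_n\le1.$$

Then $T=t+O(1/n)$ and $\ln p_F(S)=\ln(1/\delta_n)+O(1)$.

For $\delta_n=e^{-nR}$, Proposition 3 shows that the MMSE per coordinate tends to $m(t)$ if $R<h(t)$, and to zero if $R>h(t)$. In the critical window,

$$\ln(1/\delta_n)=nh(t)+a\sqrt{nV(t)}\quad\Longrightarrow\quad\frac{\mathrm{mmse}_F}n\to m(t)\,G(-a).$$

Now mix $\mu$ with any fixed positive fraction of the uniform law on $[-1,1]$. The new input is not thin. By Proposition 1, the transition disappears: the MMSE is $nm(t)+O(1)$, with $m$ computed for the new input, however small $\delta_n$ is.

### 4.2 Example 2 – Inputs with Frozen Digits

Neither the information dimension nor the Hausdorff dimension of $\mu$ can replace thinness. We show this by a random version of the classical digit-block construction of small sets with large products.

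Put $N_0=0$ and $N_j=j!$ for $j\ge1$. Let block $j$ consist of the binary digits of $X\in[0,1]$ in positions $N_{j-1}+1,\dots,N_j$. Independently for each $j$, freeze the whole block to zero with probability $p_j$, and otherwise fill it with fair bits. Assume that $p_j\to0$.

Even given the frozen pattern, the first $l$ digits have entropy $(1-o(1))\,l\ln2$. The Rényi information dimension is therefore one.

Suppose that $\sum_jp_j^k=\infty$. By the Borel–Cantelli lemma, $k$ independent inputs are simultaneously frozen in infinitely many blocks. The points that are simultaneously frozen in block $j$ are covered by $2^{kN_{j-1}}$ cubes of side $2^{-N_j}$. Since

$$\sum_j2^{kN_{j-1}-sN_j}<\infty\qquad\text{for every }s>0,$$

the measure $\mu^k$ is carried by a set of dimension zero.

Suppose instead that $\sum_jp_j^k<\infty$. Almost surely, every sufficiently late block is unfrozen in at least one coordinate. Given the patterns, a cube of side $2^{-l}$ then has probability at most a pattern-dependent constant times $2^{-l}$. These conditional laws vanish on sets of dimension zero, and hence so does $\mu^k$.

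Thus $\mu$ is thin exactly when $\sum_jp_j^k=\infty$ for every $k$. In particular:

- For $p_j=1/\ln(j+2)$, the input has information dimension one, yet Proposition 2 applies.
- For $p_j=1/(j+1)$, the input is carried by a set of Hausdorff dimension zero, yet Proposition 1 applies.

## 5. Joint Distributions with an Arbitrary Statistic

We now drop (1). Let the letters be i.i.d. with any law $Q$, where $X$ has a finite alphabet and $Y$ is real. Let $\phi$ be any real Borel function. We study estimation from $(\mathbf Y,S)$. When $Q=Q_t$, this corresponds to shells of zero thickness, averaged over the value of $S$.

Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put

$$\Delta=\phi(X',Y)-\phi(X,Y).$$

Let $\Gamma$ be the countable additive group generated by the atoms of the law of $\Delta$. Define

$$\mathcal C_i=\{x:\phi(x,Y_i)-\phi(X_i,Y_i)\in\Gamma\},\qquad \tilde Y_i=(Y_i,\mathcal C_i).$$

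**The classes are revealed.** Outside $\Gamma$, the law of $\Delta$ has no atoms. Hence, for independent copies,

$$\Pr\Big\{\sum_i\Delta_i=0,\ \Delta_j\notin\Gamma\Big\}=0\qquad\text{for each }j.$$

There are finitely many input words. So, for almost every $\mathbf y$, any two words of positive conditional probability with the same statistic have the same classes. Thus $(\mathbf Y,S)$ determines $\tilde{\mathbf Y}$.

**Nothing more is revealed about one letter, asymptotically.** We use the standard coin-splitting argument from the coupling of random walks [19]. Call $a\in\mathbb R$ *invisible* if the expected total variation between the conditional laws of $S$ and $S+a$, given $\tilde{\mathbf Y}$, tends to zero. By the triangle inequality, the invisible numbers form a group.

Let $a\ne0$ be an atom of $\Delta$. There are symbols $x,x'$, a constant $p>0$, and a set of values of $\tilde Y$ of positive probability, on which both symbols have conditional probability at least $p$ and $\phi(x',y)-\phi(x,y)=a$. For such a letter, the conditional law of $\phi$ contains, with weight $2p$, a fair choice between two values that differ by $a$.

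The number $N$ of these fair choices among the $n$ letters tends to infinity in probability. Conditioned on their locations, on $\tilde{\mathbf Y}$ and on all other letters, $S$ is a translate of $a$ times a $\mathrm{Binomial}(N,1/2)$ variable. Shifting by $a$ changes this law by $O(N^{-1/2})$ in total variation. Hence $a$ is invisible, and so is every element of $\Gamma$.

Given $\tilde{\mathbf Y}$, changing $X_1$ within $\mathcal C_1$ shifts $S$ by an element of $\Gamma$ that does not depend on the other letters. By dominated convergence, the conditional law of $(X_1,S)$ approaches the product of its marginals in expected total variation. Since $X_1$ is bounded, we obtain the following.

**Proposition 4.** *For i.i.d. letters with a finite real input alphabet and a real output, and for any real Borel function $\phi$,*

$$\mathbb E[X_1|\mathbf Y,S]\longrightarrow\mathbb E[X_1|Y_1,\mathcal C_1]\quad\text{in }L^2.$$

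*Consequently,*

$$\frac1n\,\mathrm{mmse}(\mathbf X|\mathbf Y,S)\longrightarrow\mathrm{mmse}(X_1|Y_1,\mathcal C_1).$$

If the output is also discrete, then $\Delta$ is purely atomic and the ordinary single-letter value is recovered.

For an intermediate case, take a uniform input on $\{-1,1\}$, let $\phi=|y-x|$, and let $Q=Q_t$. This is Laplace noise whose $\ell_1$ norm is known. For distinct inputs, $\Delta=\pm2$ when $|Y|\ge1$ and $\Delta=\pm2Y$ when $|Y|<1$. Therefore $\Gamma=2\mathbb Z$.

Almost surely, every input with $|Y_i|<1$ is recovered exactly, although these are the least reliable outputs. For the other inputs, the limiting estimate remains $\mathrm{sgn}(Y_i)\tanh t$. The limiting MMSE per coordinate is

$$\Pr\{|Y|>1\}\,(1-\tanh^2t)=\frac2{1+e^{2t}},$$

which lies strictly between zero and the ordinary single-letter value.

## 6. Conclusion

For bounded inputs, statistics satisfying (1), and normalized values in a fixed compact range, we have determined the scope of single-letter estimation under generalized spherical symmetry:

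1. It holds for all profiles, with bounded total error, exactly when the input measure is not thin.
2. For thin inputs it can fail completely, even for positive profiles with a smooth inverse Laplace transform.
3. For finite input alphabets, one explicit Gaussian factor corrects the MMSE per coordinate, uniformly over profiles.

Section 5 shows that partial recovery becomes possible without (1). Our positive result uses its own estimate of $t$, and so does not validate the particular maximization rule of [3]. Unbounded inputs, and profiles that depend on several statistics, are not covered here.
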